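\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Block Mirror Descent for Kullback--Leibler NMF Can Converge to Strict Saddle Points with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hien and Gillis proposed block mirror descent (BMD) for nonnegative matrix factorization with the Kullback--Leibler divergence (KL NMF). They proved that it converges to a stationary point when the factors are bounded below by some $\varepsilon>0$. Randomly initialized mirror descent avoids interior strict saddle points, so one may expect BMD to avoid those of KL NMF. We show that it does not. For $N$ large and $N\le r=o(N^2)$, we construct a very tall sparse matrix that has an exact factorization of rank $N$. On this matrix, BMD with $r$ components, $\varepsilon=0$ and the random initialization of Hien and Gillis converges, up to scaling, to a strict saddle point with probability arbitrarily close to one. The same holds for the identity matrix with a sufficiently small random initialization. The limit assigns the columns to the components uniformly at random, and the components that receive no column vanish. Essentially the same error remains for every sufficiently small $\varepsilon>0$, and the order $N^2$ is sharp for these constructions. For general data and $\varepsilon=0$, we give a condition under which a local minimizer of lower rank becomes a strict saddle point that attracts an open set.

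\medskip
\noindent\textbf{Keywords:} nonnegative matrix factorization $\cdot$ Kullback--Leibler divergence $\cdot$ mirror descent $\cdot$ strict saddle points
\end{abstract}

\section{Introduction}

Let $V\in\mathbb R_+^{m\times n}$ have no zero row and no zero column, and let $r$ be a positive integer. KL NMF is the case $\varepsilon=0$ of the problem
\begin{equation}\label{eq:P}
\min_{W\ge\varepsilon,\;H\ge\varepsilon}\ f(W,H):=\sum_{i,j}\Big((WH)_{ij}-V_{ij}+V_{ij}\log\frac{V_{ij}}{(WH)_{ij}}\Big),
\end{equation}
where $W\in\mathbb R^{m\times r}$, $H\in\mathbb R^{r\times n}$ and the constraints are entrywise. For $\varepsilon>0$ we call \eqref{eq:P} the perturbed problem. The $k$th \emph{component} of $(W,H)$ is the pair $(W_{:k},H_{k:})$.

\subsection{Motivation}

The block mirror descent method (BMD) of Hien and Gillis~\cite{HG} applies the mirror descent step of~\cite{BBT}, whose kernel is $-\sum_k\log x_k$, to the rows of $W$ and the columns of $H$. Among the algorithms compared in~\cite{HG}, it has the strongest guarantee: for $\varepsilon>0$, the whole sequence of iterates converges to a stationary point. In the experiments of~\cite{HG}, however, it returns larger errors than the multiplicative updates, and this is attributed to slow convergence.

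We ask how good the point is that BMD reaches when it is given unlimited time. The usual next step after a first-order guarantee is to show that a random initialization almost surely avoids strict saddle points. Such results exist for mirror descent, and for a multiplicative algorithm for NMF with the Frobenius norm (Section~\ref{sec:existing}). For BMD on KL NMF we show that the probability of avoidance can be arbitrarily close to zero.

\subsection{Contribution and outline}

We make three contributions.
\begin{enumerate}
\item In Section~\ref{sec:prop}, we isolate the mechanism. BMD adds the gradient to the \emph{reciprocals} of the variables. As a result, a small component whose entries are comparable can keep this shape while it shrinks, even when concentrating it on one entry would decrease $f$.

\item After a review of earlier work in Section~\ref{sec:existing}, we determine in Section~\ref{sec:main} the limit of randomly initialized BMD in two settings. One is the identity $I_N$ with a sufficiently small initialization. The other is a tall stack of multiples of $I_N$ with the initialization of~\cite{HG}. For $\varepsilon=0$ and $N\le r=o(N^2)$, the limit is, with high probability and up to scaling, an explicit strict saddle point (Theorem~\ref{thm:main}). For $r=N$, about $37\%$ of the components vanish and the error is about $0.573N$, whereas the optimal value is zero. Taking $\varepsilon>0$ sufficiently small does not help. Taking $r\gg N^2$ does.

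\item In Section~\ref{sec:general}, we consider general $V$ and $\varepsilon=0$. Take an inexact local minimizer of lower rank that is strict up to scaling. Suppose that it improves on the rank-one fit by a factor larger than four in every row and column, in the sense of~\eqref{eq:kappa}. Adding zero components then gives a strict saddle point that attracts an open set (Theorem~\ref{thm:general}).
\end{enumerate}

The thresholds behind ``sufficiently small'' and ``tall'' come from limiting arguments, and we do not estimate them.

\section{Some properties of BMD}\label{sec:prop}

\subsection{The updates}

Let $a_i$ and $b_j$ be the row and column sums of $V$, and let $\nu=\sum_ia_i$. We write
\[
A_k=\sum_iW_{ik},\qquad B_k=\sum_jH_{kj},\qquad R_{ij}=\frac{V_{ij}}{(WH)_{ij}},\qquad \psi(x)=x-1-\log x,
\]
with $R_{ij}=0$ when $V_{ij}=0$. BMD starts from a positive feasible point. By \cite[Propositions 4 and 8]{HG}, its $W$-step and its $H$-step are
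\begin{equation}\label{eq:BMD}
\begin{aligned}
\frac{a_i}{W_{ik}^+}&=\min\Big\{\frac{a_i}{\varepsilon},\ \frac{a_i}{W_{ik}}+B_k-\sum_jR_{ij}H_{kj}\Big\},\\
\frac{b_j}{H_{kj}^+}&=\min\Big\{\frac{b_j}{\varepsilon},\ \frac{b_j}{H_{kj}}+A_k-\sum_iR_{ij}W_{ik}\Big\},
\end{aligned}
\end{equation}
where $1/0=\infty$. An \emph{iteration} is a $W$-step followed by an $H$-step, each using the latest values. For the opposite order, our examples should be transposed.

\begin{proposition}[{\cite[Theorem 2 and Appendix A.3]{HG}}]\label{prop:HG}
A $W$-step decreases $f$ by at least $\sum_{i,k}a_i\psi(W_{ik}/W_{ik}^+)$, and an $H$-step decreases $f$ by at least $\sum_{k,j}b_j\psi(H_{kj}/H_{kj}^+)$. If $\varepsilon>0$, the iterates converge to a stationary point of~\eqref{eq:P}.
\end{proposition}

Since $f\ge0$, all the ratios $W_{ik}/W_{ik}^+$ and $H_{kj}/H_{kj}^+$ tend to one.

\subsection{Strict saddle points}

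We use the standard definition for constrained problems~\cite{NLR,PSVW}.

\begin{definition}
A KKT point of KL NMF is a \emph{strict saddle point} if some feasible direction $\Delta$ satisfies $\langle\nabla f,\Delta\rangle=0$ and $\langle\nabla^2f\,\Delta,\Delta\rangle<0$. A sequence \emph{converges up to scaling} to $(\bar W,\bar H)$ if $W_{:k}H_{k:}\to\bar W_{:k}\bar H_{k:}$ for every $k$.
\end{definition}

\begin{proposition}\label{prop:saddle}
Let $(\bar W,\bar H)$ be a KKT point of KL NMF with $\bar W\bar H\ne V$. If $\bar W_{:k}=0$ and $\bar H_{k:}=0$ for some $k$, then it is a strict saddle point.
\end{proposition}

\begin{proof}
The matrices $V$ and $\bar W\bar H$ have the same sum of entries \cite[Proposition 2]{HG}, so $\bar R_{ij}>1$ for some $(i,j)$. Setting $W_{ik}=H_{kj}=x\ge0$ changes $f$ by $(1-\bar R_{ij})x^2+O(x^4)$.
\end{proof}

\subsection{Shrinking components}

We say that component $k$ \emph{shrinks} at a step if
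\begin{equation}\label{eq:shrink}
\sum_jR_{ij}H_{kj}\le \frac{B_k}2\ \ \text{for all } i\ \ (W\text{-step}),\qquad
\sum_iR_{ij}W_{ik}\le \frac{A_k}2\ \ \text{for all } j\ \ (H\text{-step}).
\end{equation}
Its increments in~\eqref{eq:BMD} are then positive and within a factor two of each other. Such increments cannot concentrate a vector, however many steps are made.

\begin{lemma}\label{lem:flat}
Let $\epsilon\ge0$ and let $y^0\ge\epsilon$ be a positive vector. Suppose that $1/y_i^{s+1}=\min\{1/\epsilon,\,1/y_i^s+d_i^s\}$ with $0\le d^s/2\le d_i^s\le d^s$ for all $s<t$. Then, for all positive weights $\lambda_i$,
\[
\frac{\max_iy_i^t}{\sum_i\lambda_iy_i^t}\le2\,\frac{\max_iy_i^0}{\sum_i\lambda_iy_i^0}.
\]
\end{lemma}

\begin{proof}
Let $d=\sum_{s<t}d^s$ and $\phi(y)=\max\{\epsilon,\,y/(1+dy)\}$. The increments are nonnegative, so $1/y_i^t=\min\{1/\epsilon,\,1/y_i^0+\sum_{s<t}d_i^s\}$. Hence $\phi(y_i^0)\le y_i^t\le2\phi(y_i^0)$. The function $\phi$ is non-decreasing and $\phi(y)/y$ is non-increasing. With $\hat y=\max_iy_i^0$, this gives $y_i^0\phi(\hat y)/\hat y\le y_i^t\le2\phi(\hat y)$, and the result follows.
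\end{proof}

\begin{lemma}\label{lem:vanish}
Let $\varepsilon=0$. If component $k$ shrinks at all steps from some iteration on, then $A_k\to0$ and $B_k\to0$.
\end{lemma}

\begin{proof}
From that iteration on, $A_k$ and $B_k$ are non-increasing. By~\eqref{eq:BMD}, $1/W_{ik}$ grows at most linearly, so the sum of $A_k$ over the iterations diverges. Each $H$-step increases $b_j/H_{kj}$ by at least $A_k/2$, so $B_k\to0$. The argument for $A_k$ is symmetric.
\end{proof}

\section{Existing results}\label{sec:existing}

\subsection{Avoidance of strict saddle points}

Lee et al.~\cite{Lee} proved that mirror descent almost surely avoids strict saddle points in the interior of the domain of the kernel. There are extensions to vanishing step sizes~\cite{PPW} and to stochastic gradients~\cite{QMMZ}. Similar results hold for Bregman methods on objectives without a Lipschitz gradient~\cite{LZTW,LZL}. These proofs use an unstable direction of the linearized iteration. Our saddle points lie on the boundary, where BMD moves a small component only by a cubic amount, so the linearization does not detect the negative curvature.

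The closest positive result is due to Panageas et al.~\cite{PSVW}. For NMF with the Frobenius norm, they show that a multiplicative weights method converges to a strict saddle point only from a set of measure zero. Their result includes the saddle points on the boundary.

\subsection{Negative results}

Nouiehed, Lee and Razaviyayn~\cite{NLR} constructed a function of two variables on a half-plane for which projected gradient descent converges to a strict saddle point with positive probability. Their example relies on the projection onto the boundary. Chen, Li and So~\cite{CLS} showed that Bregman methods can stay near a non-stationary boundary point for any prescribed finite time. In our examples with $\varepsilon=0$, no projection takes place, the capture is permanent, and its probability is close to one. We know of no earlier result of this kind for mirror descent or for an NMF algorithm.

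\subsection{Random and small initializations}

Two ideas in Section~\ref{sec:main} have precedents. Jin et al.~\cite{Jin} count how randomly initialized components are distributed among clusters, and deduce that EM for Gaussian mixtures reaches bad critical points with high probability. The fact that a small initialization lets one direction outgrow the others is familiar from gradient methods for matrix and tensor factorization~\cite{LLL,GRWZ}. In those works the remaining small components later grow to fit the residual. Here they never do.

\section{Convergence to strict saddle points from a random initialization}\label{sec:main}

\subsection{The matrices and the main result}

Given an integer $M\ge0$ and $0<\eta<1/(M+1)$, let
\[
v=(v_0,\dots,v_M)^\top=(1-M\eta,\eta,\dots,\eta)^\top,\qquad V=v\otimes I_N\in\mathbb R_+^{(M+1)N\times N}.
\]
Row $(c,i)$ has a single nonzero entry, equal to $v_c$, in column $i$. We call this row \emph{heavy} if $c=0$ and \emph{light} otherwise. The optimal value of KL NMF is zero for every $r\ge N$.

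The initial point is
\[
W_{(c,i),k}=\theta\,\xi_{cik},\qquad H_{ki}=\theta\,\zeta_{ik},
\]
where all the $\xi_{cik}$ and $\zeta_{ik}$ are independent and uniform on $(0,1)$. We consider two settings, in which the parameters are chosen after $N$, $r$ and the tolerance $\tau$ of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(S1)] $M=0$, so that $V=I_N$, and $\theta>0$ is sufficiently small.
\item[(S2)] $\theta$ is such that $WH$ and $V$ have the same sum of entries, as in \cite[Section 5.1]{HG}. The integer $M$ is sufficiently large, and $\eta$ is sufficiently small given $M$.
\end{itemize}

Let us use the variables $w_{cik}=W_{(c,i),k}/v_c$ and $h_{ik}=H_{ki}$, and put
\[
\bar w_{ik}=\sum_cv_cw_{cik},\qquad x_{ci}=\sum_kw_{cik}h_{ik}.
\]
Then $A_k=\sum_i\bar w_{ik}$, $B_k=\sum_ih_{ik}$ and
\begin{equation}\label{eq:f}
f=\sum_kA_kB_k-N-\sum_{c,i}v_c\log x_{ci}.
\end{equation}
The updates~\eqref{eq:BMD} become
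\begin{equation}\label{eq:upd}
\frac1{w_{cik}^+}=\min\Big\{\frac{v_c}\varepsilon,\ \frac1{w_{cik}}+B_k-\frac{h_{ik}}{x_{ci}}\Big\},\qquad
\frac1{h_{ik}^+}=\min\Big\{\frac1\varepsilon,\ \frac1{h_{ik}}+A_k-\sum_c\frac{v_cw_{cik}}{x_{ci}}\Big\}.
\end{equation}

For a map $\sigma:[N]\to[r]$, where $[N]=\{1,\dots,N\}$, let
\[
C_k=\sigma^{-1}(k),\qquad n_k=|C_k|,\qquad \bar n=\max_kn_k,\qquad F_\sigma=\sum_kn_k\log n_k,
\]
with $0\log0=0$. Component $k$ is \emph{unused} if $n_k=0$. The pair $(i,k)$ and its variables are \emph{assigned} if $k=\sigma(i)$, and \emph{stray} otherwise.

Define $(W^\sigma,H^\sigma)$ by $w_{cik}=1/n_k$ and $h_{ik}=1$ on assigned pairs, and by zero on stray pairs. The partial derivatives of $f$ are the increments in~\eqref{eq:upd}. At this point they vanish on assigned pairs and equal $B_k\ge0$ or $A_k\ge0$ on stray pairs. Hence it is a KKT point, and its value is $F_\sigma$. If $r\ge N$ and $\sigma$ is not injective, then $F_\sigma\ge2\log2$ and some component is unused. In that case $(W^\sigma,H^\sigma)$ is a strict saddle point, by Proposition~\ref{prop:saddle}.

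The initial point determines the map
\begin{equation}\label{eq:sigma}
\sigma(i)=\arg\max_k\ \xi_{0ik}\,\zeta_{ik},
\end{equation}
which is uniformly distributed over all maps $[N]\to[r]$.

\begin{theorem}\label{thm:main}
Let $\tau\in(0,1)$ and let $\sigma$ be given by~\eqref{eq:sigma}.

(A) Let $r=r(N)$ satisfy $N\le r=o(N^2)$, and let $N$ be sufficiently large. In each of the settings (S1) and (S2), there is $\varepsilon_0>0$ such that, with probability at least $1-\tau$, the map $\sigma$ is not injective and the following statements hold.
\begin{itemize}
\item[(i)] For $\varepsilon=0$, BMD converges up to scaling to the strict saddle point $(W^\sigma,H^\sigma)$. Both factors of every unused component tend to zero.
\item[(ii)] For every $0<\varepsilon\le\varepsilon_0$, all stray entries of $W$ and $H$ equal $\varepsilon$ from some iteration on. The limit of $f$ lies in $[F_\sigma,F_\sigma+\tau]$, whereas the optimal value of~\eqref{eq:P} is at most $\tau$.
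\end{itemize}

(B) Let $r>N$. In each of the two settings, there is $\varepsilon_0>0$ such that, with probability at least $1-N^2/(2r)-\tau$, the limit of $f$ is at most $\tau$ for every $0\le\varepsilon\le\varepsilon_0$.
\end{theorem}

For $r=N\to\infty$, the proportion of components with $n_k=j$ tends in probability to $e^{-1}/j!$; see~\cite{KSC}. In particular, a proportion $1/e$ of the components is lost. Since $\mathbb E\,n_k^2\le2$, we also have, in probability,
\[
\frac{F_\sigma}N\ \to\ e^{-1}\sum_{j\ge2}\frac{\log j}{(j-1)!}=0.5734\ldots
\]

To prove the theorem, we first describe a region that BMD cannot leave. We then show that BMD enters it.

\subsection{A trapping region}

Fix any map $\sigma$ and $0<\delta\le1/(500N^4)$. We split $x_{ci}=p_{ci}+\ell_{ci}$, where $p_{ci}=w_{ci\sigma(i)}h_{i\sigma(i)}$ is the assigned product and $\ell_{ci}$ is the sum of the stray products. Consider the following conditions, required for all $c$ and $i$.
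\begin{itemize}
\item[(T1)] $p_{ci}\ge1/(2\bar n)$.
\item[(T2)] $\ell_{ci}\le\delta$.
\item[(T3)] $f\le F_\sigma+\delta$.
\item[(T4)] $h_{ik}\le B_k/(8\bar n)$ and $w_{cik}\le\sum_{j}w_{cjk}/(8\bar n)$ for every unused $k$.
\end{itemize}
We will see that BMD preserves (T1)--(T3), as well as
\begin{equation}\label{eq:stray}
\bar w_{ik}\le\frac{A_k}{4\bar n},\qquad h_{ik}\le\frac{B_k}{4\bar n}\qquad\text{for stray pairs }(i,k).
\end{equation}
For $k=\sigma(i)$, let
\[
\alpha_i=\frac{n_k\bar w_{ik}}{A_k},\qquad\beta_i=\frac{n_kh_{ik}}{B_k},\qquad\mu_i=\frac{A_kB_k}{n_k},
\]
and put $E=\sum_i\big(\psi(\alpha_i)+\psi(\beta_i)+\psi(\mu_i)\big)$.

\begin{lemma}\label{lem:energy}
Suppose that a nonnegative point satisfies (T1)--(T3). Then $\alpha_i$, $\beta_i$ and $\mu_i$ are within $1/(8N)$ of one, and \eqref{eq:stray} holds for the used components. If \eqref{eq:stray} also holds for the unused components, then $f\ge F_\sigma+E$.
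\end{lemma}

\begin{proof}
By (T1), $\log x_{ci}\le\log p_{ci}+2\bar n\ell_{ci}$. For $k=\sigma(i)$, Jensen's inequality gives
\[
\sum_cv_c\log p_{ci}\le\log(\bar w_{ik}h_{ik})=\log(\alpha_i\beta_i\mu_i/n_k).
\]
For a used component we have
\begin{equation}\label{eq:alpha}
\sum_{i\in C_k}(1-\alpha_i)=\frac{n_k}{A_k}\sum_{i\notin C_k}\bar w_{ik}\ge0,\qquad
\sum_{i\in C_k}(1-\beta_i)=\frac{n_k}{B_k}\sum_{i\notin C_k}h_{ik}\ge0.
\end{equation}
Substituting in~\eqref{eq:f} and dropping the term $\sum_i(1-\beta_i)$, we obtain
\begin{equation}\label{eq:energy}
f\ge F_\sigma+E+Q-2\bar n\sum_{\text{stray}}\bar w_{ik}h_{ik},\qquad Q:=\sum_{k\text{ unused}}A_kB_k+\sum_i(1-\alpha_i)\ge0.
\end{equation}
The sum over stray pairs is at most $N\delta$ by (T2). Hence $E\le3N^2\delta<1/(144N^2)$ by (T3). Since $\psi(1\pm\frac1{8N})\ge1/(144N^2)$, the first claim follows. The second then follows from~\eqref{eq:alpha}.

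Finally, $n_k/A_k\ge\frac89B_k$ for a used component, so $Q\ge\frac89\sum_{\text{stray}}\bar w_{ik}B_k$. Under~\eqref{eq:stray}, the term subtracted in~\eqref{eq:energy} is at most $\frac12\sum_{\text{stray}}\bar w_{ik}B_k$.
\end{proof}

\begin{proposition}\label{prop:trap}
Let $\varepsilon\ge0$, and suppose that (T1)--(T4) hold at the start of some iteration of BMD. Then $F_\sigma\le f\le F_\sigma+\delta$ from that iteration on. If $\varepsilon>0$, the stray entries of $W$ and $H$ eventually equal $\varepsilon$. If $\varepsilon=0$, the iterates converge up to scaling to $(W^\sigma,H^\sigma)$, and $A_k,B_k\to0$ for every unused $k$.
\end{proposition}

\begin{proof}
We show by induction that (T1)--(T3) and \eqref{eq:stray} hold before every step. They hold initially by (T4) and Lemma~\ref{lem:energy}.

By (T1) and~\eqref{eq:stray}, the increment of a stray variable in~\eqref{eq:upd} lies in $[B_k/2,B_k]$ for a $W$-step, and in $[A_k/2,A_k]$ for an $H$-step. Stray variables therefore do not increase, and (T2) is preserved. Condition (T3) is preserved by Proposition~\ref{prop:HG}.

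For (T1), let $k=\sigma(i)$. By \eqref{eq:upd} and Lemma~\ref{lem:energy}, a $W$-step gives
\[
\frac1{p_{ci}^+}\le\frac{B_k}{h_{ik}}+\frac{\ell_{ci}}{p_{ci}x_{ci}}\le\frac87\bar n+4\bar n^2\delta\le\frac54\bar n.
\]
The following $H$-step gives
\[
\frac{h_{ik}}{h_{ik}^+}\le h_{ik}A_k+\sum_cv_c\frac{\ell_{ci}}{x_{ci}}\le\Big(\frac98\Big)^2+2\bar n\delta\le\frac85.
\]
Hence (T1) holds after both steps. Now \eqref{eq:stray} follows from Lemma~\ref{lem:energy} for the used components. For an unused component it follows from (T4) and Lemma~\ref{lem:flat}, applied to $(h_{ik})_i$ and, for each $c$, to $(w_{cik})_i$. This completes the induction, and Lemma~\ref{lem:energy} gives $f\ge F_\sigma$.

If $\varepsilon>0$, the stray increments are at least $\varepsilon/2$. The stray entries therefore reach $\varepsilon$ and stay there.

Let $\varepsilon=0$. Lemma~\ref{lem:vanish} applies to the unused components. For a stray pair, $w_{cik}/w_{cik}^+\ge1+w_{cik}B_k/2$. This ratio tends to one, so $w_{cik}B_k\to0$. Similarly $h_{ik}A_k\to0$, and in particular $\ell_{ci}\to0$. For an assigned pair, $w_{cik}/w_{cik}^+=w_{cik}B_k+\ell_{ci}/x_{ci}$, so $w_{cik}B_k\to1$. Similarly $h_{ik}A_k\to1$. These limits hold before both kinds of steps, because consecutive values have ratios tending to one. It follows that $A_kB_k\to n_k$. For a used component,
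\[
w_{cik}h_{jk}=\frac{(w_{cik}B_k)(h_{jk}A_k)}{A_kB_k}
\]
tends to $1/n_k$ if $i,j\in C_k$, and to zero otherwise.
\end{proof}

\subsection{Entering the trapping region}

From now on, $\sigma$ is given by~\eqref{eq:sigma}. We write $\xi_{ik}=\xi_{0ik}$, and we drop the index $c$ when $V=I_N$. The relative gap
\[
g=1-\max_i\max_{k\ne\sigma(i)}\frac{\xi_{ik}\zeta_{ik}}{\xi_{i\sigma(i)}\zeta_{i\sigma(i)}}
\]
is almost surely positive. The next lemma describes BMD on the identity matrix. The superscript $t$ counts steps, so iterations start at even $t$.

\begin{lemma}\label{lem:identity}
Fix $N$, $r$, $\xi$ and $\zeta$ such that $g>0$ and some component is unused. Run BMD on $I_N$ with $\varepsilon=0$, and let $S=\lceil\theta^{-1/3}\rceil$. As $\theta\to0$, there is an even $t_0=O(\log\log(1/\theta))$, $t_0\ge2$, such that the following statements hold uniformly for $t_0\le t\le t_0+2S$.
\begin{itemize}
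\item[(a)] $A_k^t/A_k^{t_0}$ and $B_k^t/B_k^{t_0}$ tend to one for every $k$.
\item[(b)] $w_{ik}^tB_k^t$ and $h_{ik}^tA_k^t$ tend to one on assigned pairs, and to zero on stray pairs.
\item[(c)] For unused $k$, we have $0.9\,\theta\xi_{ik}\le w_{ik}^t\le3\theta/\sqrt g$ and $0.9\,\theta\zeta_{ik}\le h_{ik}^t\le3\theta/\sqrt g$.
\item[(d)] $\sum_{s<t_0}B_k^s\le\theta^{-o(1)}B_k^{t_0}$ for every $k$.
\end{itemize}
In particular, $A_kB_k\to n_k$, $p_i\to1/n_{\sigma(i)}$, $\ell_i\to0$ and $f\to F_\sigma$ at these steps.
\end{lemma}

The proof is in Appendix~\ref{app:identity}. To obtain (T4) from (c), we need the sample $(\xi,\zeta)$ to be \emph{regular}, by which we mean that
\[
N\sqrt g\ge100\,\bar n,\qquad\text{and}\qquad\sum_i\xi_{ik}\ge\frac N3,\quad\sum_i\zeta_{ik}\ge\frac N3\quad\text{for all }k.
\]

\begin{lemma}\label{lem:prob}
If $N\le r=o(N^2)$, the probability that the sample is regular and $\sigma$ is not injective tends to one as $N\to\infty$.
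\end{lemma}

The proof is in Appendix~\ref{app:prob}.

In setting (S2), the light rows make $\theta$ small. We must check that they do not keep the unused components alive. Take $\varepsilon=0$, fix $M$ and the initial point, and let $\eta\to0$. The value of $\theta$ does not depend on $\eta$, because $\nu=N$. For $c\ge1$, the initial values $w_{cik}=\theta\xi_{cik}/\eta$ tend to infinity, so the first $W$-step gives $1/w_{cik}^+\to B_k$. After that step, the light variables enter $A_k$, $f$ and the $H$-step only through terms multiplied by $\eta$.

By induction on the steps, we obtain the following limits at every fixed step $t\ge1$. The variables $w_{0ik}$ and $h_{ik}$, and the value of $f$, tend to those of BMD on $I_N$. For $c\ge1$ we have $1/w_{cik}\to u_{ik}$, where $u_{ik}=B_k^0$ after the first $W$-step and the later $W$-steps are
\begin{equation}\label{eq:light}
u_{ik}^+=u_{ik}+B_k-h_{ik}y_i,\qquad\frac1{y_i}=\sum_k\frac{h_{ik}}{u_{ik}}.
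\end{equation}
These limits are positive and finite, since $B_k\le u_{ik}^+\le u_{ik}+B_k$. We call BMD on $I_N$ together with~\eqref{eq:light} the \emph{limit system}.

\begin{proposition}\label{prop:entry}
Fix a regular sample for which some component is unused. For all sufficiently small $\theta$, the limit system satisfies (T1)--(T4), with strict inequalities, at the start of some iteration.
\end{proposition}

\begin{proof}
Consider the iterations that start at the steps $t_0+2s$, for $0\le s\le S$. By regularity and Lemma~\ref{lem:identity}(c), the largest entry of each factor of an unused component is at most a fraction $10/(N\sqrt g)\le1/(10\bar n)$ of its sum. Together with the last assertion of Lemma~\ref{lem:identity}, this proves all the conditions that do not involve light rows. By (b), the bound $h_{ik}\le B_k/(10\bar n)$ holds for the stray pairs of the used components as well.

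We turn to the light rows. By (a), we may replace $B_k$ by its value at step $t_0$, at the cost of a factor $1+o(1)$. By (d), $u_{ik}=o(S)B_k$ at step $t_0$. Let $S/2\le s\le S$, and let $Y_i(s)$ be the sum of $y_i$ over the iterations $0,\dots,s-1$. For $k=\sigma(i)$ we have $h_{ik}=(1+o(1))B_k/n_k$. Summing~\eqref{eq:light} gives, at iteration $s$,
\[
0<u_{ik}\le(1+o(1))\,sB_k-(1-o(1))\,Y_i(s)B_k/n_k.
\]
Hence $Y_i(s)\le(1+o(1))\,\bar ns$. Summing~\eqref{eq:light} for a stray pair now gives
\[
(0.9-o(1))\,sB_k\le u_{ik}\le(1+o(1))\,sB_k.
\]
Thus $\ell_{ci}=O(1/S)$ in the light rows, which proves (T2). For unused $k$, we also get $w_{cik}/\sum_jw_{cjk}\le1.2/N$. This proves (T4), because $N\ge100\,\bar n$.

It remains to prove (T1). Since $\sum_iY_i(S)\le(1+o(1))N\bar nS$, some iteration $s\in[S/2,S-1]$ has $\sum_iy_i\le3N\bar n$. At that iteration, $p_{ci}=1/y_i-\ell_{ci}\ge1/(4N\bar n)$ in every light row. With $k=\sigma(i)$, the $W$-step gives
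\[
\frac1{p_{ci}^+}=\frac{B_k}{h_{ik}}+\frac{\ell_{ci}}{p_{ci}x_{ci}}=n_k+o(1).
\]
By (a) and (b), the $H$-step multiplies $h_{ik}$ by $1+o(1)$. All the conditions therefore hold strictly at the start of iteration $s+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

(A) Let $\delta=\min\{\tau,1/(500N^4)\}$. Let $G$ be the event of Lemma~\ref{lem:prob}, and take $N$ so large that $\mathbb P(G)>1-\tau$. On $G$, some component is unused. Let $G'$ be the event that the limit system satisfies (T1)--(T4) strictly at the start of some iteration.

In setting (S1), Proposition~\ref{prop:entry} and Fatou's lemma give $\mathbb P(G\cap G')>1-\tau$ for all sufficiently small $\theta$.

In setting (S2), draw one infinite array $(\xi_{cik})_{c\ge0}$ for all values of $M$. Almost surely,
\[
\theta^2=\frac N{\sum_k\big(\sum_{c\le M}\sum_i\xi_{cik}\big)\big(\sum_i\zeta_{ik}\big)}\ \to\ 0\qquad\text{as }M\to\infty.
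\]
The limit system depends on the light part of the array only through $\theta$. As before, $\mathbb P(G\cap G')>1-\tau$ for all sufficiently large $M$. Fix such an $M$. For each outcome in $G'$, the true iterates satisfy (T1)--(T4) at the same iteration as the limit system, once $\eta$ is small enough. We apply Fatou's lemma again, as $\eta\to0$.

In both settings, we conclude that with probability greater than $1-\tau$, the event $G$ holds and BMD with $\varepsilon=0$ reaches (T1)--(T4). The entries of the finitely many iterates up to that time have a positive minimum. For $\varepsilon_0$ small enough, the probability remains at least $1-\tau$ if we also require this minimum to exceed $\varepsilon_0$. These iterates are then the same for every $\varepsilon\in[0,\varepsilon_0]$, and Proposition~\ref{prop:trap} applies. Finally, adding $\varepsilon$ to all entries of an exact factorization shows that the optimal value of~\eqref{eq:P} tends to zero with $\varepsilon$.

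(B) With probability at least $1-N^2/(2r)$, the map $\sigma$ is injective, so that $F_\sigma=0$. Some component is unused because $r>N$. Lemma~\ref{lem:identity}, which does not require regularity, gives $f<\tau$ at step $t_0$ for all sufficiently small $\theta$. We take the same limits as in (A), and conclude because $f$ is non-increasing. \qed

\section{A criterion for general matrices}\label{sec:general}

Attracting strict saddle points do not require the structure of Section~\ref{sec:main}. Let $\mathcal Z$ be the set of $q$-tuples $Z=(Z_1,\dots,Z_q)$ of nonnegative $m\times n$ matrices of rank at most one. Let $\Phi(Z)$ be the objective of~\eqref{eq:P} with $WH$ replaced by $\sum_kZ_k$. We call a factorization with $q$ components a \emph{strict local minimizer up to scaling} if its objective value is finite and its tuple of rank-one terms is a strict local minimizer of $\Phi$ on $\mathcal Z$.

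\begin{theorem}\label{thm:general}
Let $(\bar W,\bar H)$ be a strict local minimizer up to scaling with $q$ components. Suppose that $\bar W\bar H\ne V$ and
\begin{equation}\label{eq:kappa}
\kappa:=\frac1\nu\max\Big\{\max_i\sum_j\bar R_{ij}b_j,\ \max_j\sum_i\bar R_{ij}a_i\Big\}<\frac14.
\end{equation}
For every $r>q$, adding $r-q$ zero components gives a strict saddle point. BMD with $\varepsilon=0$ converges to it, up to scaling, from a nonempty open set of initial points.
\end{theorem}

The proof is in Appendix~\ref{app:general}. To interpret~\eqref{eq:kappa}, recall that the best rank-one fit of $V$ is $ab^\top/\nu$. Divide it entrywise by $\bar W\bar H$, and average the result over a row or a column, with weights proportional to $V$. Then $\kappa$ is the largest of these averages.

For example, let $V=I_N$, where $N\ge10$ is a multiple of five, and let $\sigma:[N]\to[5]$ have classes of equal size. By Lemma~\ref{lem:energy} and~\eqref{eq:alpha}, $(W^\sigma,H^\sigma)$ is a strict local minimizer up to scaling, and $\kappa=1/5$. For every $r>5$, BMD can therefore keep only five components and end with the error $N\log(N/5)$. For comparison, the best rank-one fit has the error $N\log N$.

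\section{Conclusion}

We have shown that BMD with $\varepsilon=0$ has no almost sure second-order guarantee for KL NMF. On our matrices it converges, up to scaling, to a strict saddle point with high probability, even when $r$ is nearly the square of the true rank. A sufficiently small $\varepsilon>0$ leaves the error essentially unchanged, although we do not claim that the limit is then a saddle point of the perturbed problem. The proof of Proposition~\ref{prop:saddle} suggests restarting a vanishing component at an entry with $R_{ij}>1$.

Several questions remain open. We have no explicit bounds on $M$, $\eta$, $\theta$ and $\varepsilon_0$, so Theorem~\ref{thm:main} does not cover a prescribed value of $\varepsilon>0$ such as the machine precision. We do not know whether the failure with high probability occurs on $I_N$ itself with the initialization of~\cite{HG}. Our proofs use the specific form of~\eqref{eq:BMD}, and do not apply to the other algorithms studied there.

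\appendix
\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:identity}}\label{app:identity}

Constants, including those denoted by $C$, may depend on $N$, $r$, $\xi$ and $\zeta$, but not on $\theta$. Let $\pi_{ik}=w_{ik}h_{ik}/x_i$ and $\rho_i=\ell_i/x_i$. The $W$-step is
\begin{equation}\label{eq:id}
\frac1{w_{ik}^+}=B_k+\frac{1-\pi_{ik}}{w_{ik}},
\end{equation}
where $1-\pi_{ik}=\rho_i$ on assigned pairs. The $H$-step is symmetric, so we write each estimate for a $W$-step only. Since $w_{ik}^+\le1/B_k$, we have $A_kB_k\le N$ after every step. This also holds initially when $\theta$ is small. Consequently,
\begin{equation}\label{eq:drop}
\text{a step divides any variable by at most }N+1.
\end{equation}

\medskip\noindent\underline{Step 1: the first steps.}
For fixed $t$ and $\theta\to0$, the point $(w^t,h^t)/\theta$ tends to the $t$th iterate of the system obtained by deleting $B_k$ from~\eqref{eq:id}, and $A_k$ from the $H$-step. We study this system, started at $(\xi,\zeta)$.

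The indices $i$ are now decoupled. Fix one of them, write $*$ for $\sigma(i)$, and let $P_k=w_{ik}h_{ik}$ and $\pi_k=\pi_{ik}$. Both kinds of steps give
\[
P_k^+=\frac{P_k}{1-\pi_k},\qquad\text{that is,}\qquad\frac1{P_k^+}=\frac1{P_k}-\frac1{x_i}.
\]
Hence the differences $1/P_k-1/P_*$ are constant, and $P_*$ remains the largest product. In particular $\pi_*\ge1/r$, so $P_*$ increases to infinity. For $k\ne*$, the ratio $P_k/P_*$ decreases, and therefore $\pi_*$ increases.

Let $k\ne*$ and $\gamma_t=-\log(1-\pi_k^t)$. From $1/P_k^t\ge1/P_k^0-1/P_*^0\ge g/P_k^0$, we get $\sum_t\gamma_t\le\log(1/g)$. Since $\pi_k=(P_k/P_*)\pi_*$, we have $\pi_k^{t+1}-\pi_k^t\le\pi_*^{t+1}-\pi_*^t$. Moreover $\pi_k\le1/2$, and $-\log(1-\pi)$ is increasing and $2$-Lipschitz on $[0,1/2]$. Thus
\[
\gamma_0+\sum_t\max\{\gamma_{t+1}-\gamma_t,0\}\le2\pi_*^0+2(1-\pi_*^0)=2.
\]
The sums of $\gamma_t$ over even $t$ and over odd $t$ therefore differ by at most $2$, so each is at most $1+\frac12\log(1/g)$. These two sums are the logarithms of the total growth of $w_{ik}$ and of $h_{ik}$. Hence each stray variable grows by a factor between $1$ and $e/\sqrt g$.

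We return to BMD. Put
\[
\Lambda=9r\theta^2/g,\qquad K=2(N+1),\qquad z_i^t=K\Lambda/p_i^t.
\]
We can fix $T\ge2$, independent of $\theta$, such that for small $\theta$ we have $z_i^{T-1},z_i^T\le1/50$ for all $i$. Up to step $T$, each stray variable lies between $0.99$ times its initial value and $2.8\,\theta/\sqrt g$.

\medskip\noindent\underline{Step 2: the assigned products grow.}
We prove by induction that, for $T\le t\le1/\theta$, the stray variables are at most $3\theta/\sqrt g$ and
\begin{equation}\label{eq:z}
z_i^t\le\max\Big\{2KN\Lambda,\ 50^{-2^{\lceil(t-T)/2\rceil}}\Big\}.
\end{equation}
Both statements hold at $T-1$ and $T$. The bound on the stray variables gives $\rho_i\le\Lambda/p_i$.

Consider an assigned pair at a $W$-step. We omit its indices, and we mark with a minus sign the values before the preceding $H$-step. That step gave
\begin{equation}\label{eq:prev}
\frac1h=A+\frac{\rho^-}{h^-}.
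\end{equation}
Using $AB\le N$, $w\le A$ and $p^-=wh^-$, we obtain
\[
\frac1{p^+}=\frac Bh+\frac\rho p\le N+\frac{N\rho^-}{p^-}+\frac\rho p\le N+\frac{N\Lambda}{(p^-)^2}+\frac\Lambda{p^2}.
\]
Multiplying by $K\Lambda$ gives
\[
z^+\le KN\Lambda+\tfrac12\max\{z,z^-\}^2\le\max\big\{2KN\Lambda,\ \max\{z,z^-\}^2\big\},
\]
which propagates~\eqref{eq:z} when $\theta$ is small.

A step multiplies a stray variable by at most $1/(1-\rho_i)$, and $\rho_i\le z_i/4$. By~\eqref{eq:z}, the sum of $\rho_i$ from step $T$ to the current step is less than $0.01$. The stray variables thus stay below $1.02\cdot2.8\,\theta/\sqrt g<3\theta/\sqrt g$. This completes the induction.

For an unused component, $w_{ik}B_k=O(\theta^2)$. Over $1/\theta$ steps its variables lose at most a factor $1+O(\theta)$. This proves the bounds in (c) for all $t\le1/\theta$. Since some component is unused, it also shows that $\ell_i\ge\theta^2/C$.

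By~\eqref{eq:z}, there is an even $t_0\ge T+2$ with $t_0=O(\log\log(1/\theta))$ such that
\begin{equation}\label{eq:late}
p_i^t\ge\frac1{2N}\quad\text{and}\quad\rho_i^t=O(\theta^2)\qquad\text{for }t_0-2\le t\le1/\theta.
\end{equation}
We have $(N+1)^{t_0}=\theta^{-o(1)}$. Hence~\eqref{eq:drop} proves (d). It also shows that all variables are at least $\theta^{1+o(1)}$ up to step $t_0$.

\medskip\noindent\underline{Step 3: neither factor becomes too large.}
Let $T\le t<t_0$, and consider again an assigned pair at a $W$-step. We have $x\le2p\le2wB$, so $\rho\ge\theta^2/(CwB)$. Therefore
\[
\frac1{w^+}=B+\frac\rho w\ge2\sqrt{\frac{B\rho}w}\ge\frac\theta{Cw}.
\]
On the other hand, by~\eqref{eq:prev},
\[
w^+\le\frac1B\le\frac1h\le A+\frac\Lambda{w\,(h^-)^2}\le A+\frac{\theta^{-o(1)}}w.
\]
The smaller of $Cw/\theta$ and $\theta^{-o(1)}/w$ is at most their geometric mean, so $w^+\le A+\theta^{-1/2-o(1)}$. The stray variables are $O(\theta)$, and hence $A^+\le N(A+\theta^{-1/2-o(1)})$. Since $N^{t_0}=\theta^{-o(1)}$, we conclude that
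\[
A_k^t,\ B_k^t\le\theta^{-1/2-o(1)}\qquad\text{for }t\le t_0.
\]

\medskip\noindent\underline{Step 4: the steps after $t_0$.}
Let $k$ be used. Consider the steps from $t_0-2$ to $t_0+2S$, for as long as $A_k,B_k\le\theta^{-3/5}$. By \eqref{eq:id} and~\eqref{eq:late}, a $W$-step gives $w_{ik}^+B_k=1+O(\theta^2)$ on assigned pairs. On stray pairs, $w_{ik}^+B_k=O(\theta^{2/5})$. Thus $A_kB_k=n_k+O(\theta^{2/5})$ after every step of either kind.

From step $t_0-1$ on, each step therefore multiplies $A_k$ or $B_k$ by $1+O(\theta^{2/5})$. Over $2S+1$ steps the total factor is $1+O(\theta^{1/15})$. By Step~3, the bound $\theta^{-3/5}$ is never reached. This proves (a) and (b) for the used components.

For an unused component, (b) follows from (c). By~\eqref{eq:late}, each step multiplies its variables by $1+O(\theta^2)$, which gives (a). The last assertion of the lemma follows from (b) and~\eqref{eq:f}. \qed

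\subsection{Proof of Lemma~\ref{lem:prob}}\label{app:prob}

The probability that $\sigma$ is injective is at most $\exp(-N(N-1)/(2r))$, which tends to zero. By Hoeffding's inequality, the probability that one of the $2r$ sums is less than $N/3$ is at most $2re^{-N/18}$, which also tends to zero.

Let $n_0=\lceil\log N\rceil$ if $r\le N^{5/3}$, and $n_0=2$ otherwise. In both cases,
\[
\mathbb P(\bar n>n_0)\le r\binom N{n_0+1}r^{-n_0-1}\le\frac{N(N/r)^{n_0}}{(n_0+1)!}\to0.
\]
It remains to show that $\mathbb P(g<d)\to0$ for $d=(100n_0/N)^2$.

Fix $i$. The variables $X_k=-\log(\xi_{ik}\zeta_{ik})$ are independent, and $\mathbb P(X_k>x)=(1+x)e^{-x}$. Their hazard rate is $x/(1+x)\le x$. Let $X_{(1)}\le X_{(2)}$ be the two smallest. Given $X_{(1)}$ and its index, the other variables are independent and conditioned to exceed it. Hence
\[
\mathbb P\big(X_{(2)}-X_{(1)}\le2d\ \big|\ X_{(1)}\big)\le2dr\,(X_{(1)}+2d).
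\]
Since $(1+x)e^{-x}\le\exp(-\min\{x^2,x\}/4)$, we have
\[
\mathbb E\,X_{(1)}=\int_0^\infty\big((1+x)e^{-x}\big)^r\,dx\le\sqrt{\pi/r}+4/r.
\]
For $d\le1/2$, the event $g<d$ implies that $X_{(2)}-X_{(1)}\le-\log(1-d)\le2d$ for some $i$. Therefore
\[
\mathbb P(g<d)=O\big(Nd\sqrt r+Nrd^2\big)=O\Big(\frac{n_0^2\sqrt r}N+\frac{n_0^4\,r}{N^3}\Big),
\]
which tends to zero for both choices of $n_0$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $\bar Z$ be the tuple of rank-one terms of $(\bar W,\bar H)$. Every factorization with these terms is a local minimizer of $f$, and hence a KKT point. By Proposition~\ref{prop:saddle}, no $\bar Z_k$ is zero. Adding zero components preserves the KKT conditions, and gives a strict saddle point by the same proposition.

Fix $\gamma>1$ with $\gamma^2\kappa\le1/4$. Choose a closed ball $\mathcal B$ of $\mathcal Z$ around $\bar Z$, so small that every $Z\in\mathcal B$ has the following properties.
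\begin{itemize}
\item[(B1)] No $Z_k$ is zero, and $\sum_kZ_k\ge\bar W\bar H/\gamma$ entrywise.
\item[(B2)] If $Z\ne\bar Z$, then $\Phi(Z)>\Phi(\bar Z)$.
\item[(B3)] If the factors of $Z$ satisfy $W\circ\nabla_Wf=0$ and $H\circ\nabla_Hf=0$, then $Z=\bar Z$.
\end{itemize}
Here $\circ$ is the entrywise product, and the condition in (B3) does not depend on the scaling of the factors.

To justify (B3), normalize $B_k=1$, so that the factors depend continuously on $Z$. A nearby point satisfying the condition has a support that contains the support of $(\bar W,\bar H)$. It is a critical point of the restriction of $f$ to the coordinate subspace given by its support. There are finitely many such restrictions, and each is real analytic near $(\bar W,\bar H)$. The {\L}ojasiewicz inequality~\cite{Loj} states that a function $\varphi$ that is real analytic near $\bar x$ satisfies $|\varphi(x)-\varphi(\bar x)|^\vartheta\le C\|\nabla\varphi(x)\|$ near $\bar x$, for some $C>0$ and $\vartheta\in(0,1)$. Nearby critical points therefore have the value $\Phi(\bar Z)$, and (B3) follows from (B2).

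For a point with $r$ components, let $Z$ be the tuple of its first $q$ terms, and let $\mu=\sum_{k>q}A_kB_k$. If $Z\in\mathcal B$, then $R\le\gamma\bar R$ by (B1). The objective is convex in the product $WH$, so we also have
\[
f\ge\Phi(Z)-C_0\mu,\qquad C_0=\gamma\max_{i,j}\bar R_{ij}.
\]
Let $\Phi_1$ be the minimum of $\Phi$ on the sphere bounding $\mathcal B$. By compactness and (B2), $\Phi_1>\Phi(\bar Z)$. Let $U$ be the set of positive points such that $Z$ lies in the open ball, $f+C_0\mu<\Phi_1$, and
\[
\max_i\frac{W_{ik}}{a_i}<\frac{\gamma A_k}\nu,\qquad\max_j\frac{H_{kj}}{b_j}<\frac{\gamma B_k}\nu\qquad\text{for all }k>q.
\]
The set $U$ is open. It is nonempty: perturb $(\bar W,\bar H)$ to make it positive, and take small multiples of $(a,b^\top)$ as the other components.

Start BMD in $U$. We show by induction that $Z$ stays in the open ball, and that the components $k>q$ shrink at every step. Suppose that this has been true so far. Lemma~\ref{lem:flat}, with $y_i=W_{ik}/a_i$ and $\lambda_i=a_i$, gives $W_{ik}\le2\gamma a_iA_k/\nu$. Hence
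\[
\sum_iR_{ij}W_{ik}\le2\gamma^2\kappa A_k\le A_k/2.
\]
The same argument applies to $H$, so~\eqref{eq:shrink} holds at the next step.

Along the segment that joins the points before and after this step, only one factor moves, so $f$ is convex. By Proposition~\ref{prop:HG}, $f$ does not exceed its initial value on the segment. Neither does $\mu$, since the components $k>q$ shrink. Thus $f+C_0\mu<\Phi_1$ on the segment, and $Z$ cannot reach the sphere. This completes the induction.

By Lemma~\ref{lem:vanish}, the components $k>q$ tend to zero. By \eqref{eq:BMD} and Proposition~\ref{prop:HG},
\[
W_{ik}\frac{\partial f}{\partial W_{ik}}=a_i\Big(\frac{W_{ik}}{W_{ik}^+}-1\Big)\to0,
\]
and similarly for $H$. Since the ratios of consecutive values tend to one, the tuples $Z$ before and after a step have the same limit points. Every limit point therefore satisfies the condition in (B3). As $\mathcal B$ is compact, $Z\to\bar Z$. \qed

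\end{document}
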